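# A Tight Mistake Bound for Predicting the Labelling of a Graph by Minimum p-Seminorm Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider online prediction of the binary labels of a known weighted graph. Herbster and Lever proposed predicting with the consistent labelling of least Laplacian $p$-seminorm, $1<p\le2$. They bounded its mistakes by $N+\mathcal O((\rho\Phi)^{2/p}/(p-1))$, where $\Phi$ is the cut size and $N$ sets of $p$-resistance diameter $\rho$ cover the queries. We prove that the same algorithm makes $N+\mathcal O(\rho\Phi/(p-1))$ mistakes. For every $p$, every $N$ and all $\rho\Phi\ge8$, no algorithm improves on this by more than an absolute constant factor. If every two vertices are joined by $k$ edge-disjoint paths of length at most $\Delta$, the bound becomes $\mathcal O(1+(\Phi/k)\log\Delta)$, which is again optimal. This settles the open problem of Herbster and Lever. The proof uses a Hardy inequality to show that each mistake raises the power of the interpolant in proportion to a $p$-conductance. Our constant of proportionality is optimal at $p=2$ and asymptotically optimal as $p\to1$.

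## 1 Introduction

In online graph labelling a learner is shown a graph and is then asked for the labels of its vertices one at a time, in an order chosen by an adversary. Each true label is disclosed after the learner has guessed it. We seek to bound the number of wrong guesses by the cut size $\Phi$ of the true labelling and the geometry of the graph.

Two features of the geometry matter. Long paths hurt, since locating one cut edge on a path of length $D$ costs about $\log_2D$ mistakes. Connectivity helps, since separating two vertices joined by $k$ edge-disjoint paths uses up $k$ units of the cut. Herbster and Lever [9] captured both features by the *$p$-resistance*, and analysed *minimum $p$-seminorm interpolation* in terms of it. Their bound is logarithmic in the diameter when $p$ is near $1$, but it is then quadratic in the cut. They asked for an algorithm that makes $\mathcal O(\Phi\log D)$ mistakes on trees and still benefits from connectivity as theirs does.

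We show that their own algorithm does this. The exponent $2/p$ in their main bound can be replaced by $1$, on every weighted graph and for every $p\in(1,2]$ (Corollary 2). The resulting bound is optimal among all algorithms (Theorem 10). It also holds cluster by cluster (Theorem 3), and the best choice of $p$ can be matched without tuning (Corollary 9).

The earlier analysis treats the graph seminorm as an arbitrary $p$-seminorm, and at that level of generality the exponent cannot be lowered. We use a property special to graphs: by the maximum principle, the interpolant takes values in $[-1,1]$. A bounded harmonic function gives rise to a Hardy inequality. This inequality lets us compare the curvature of the power at the current interpolant with the $p$-conductance of the graph, however much power has already accumulated.

## 2 Background and preliminaries

Throughout, $\mathcal G=(V,E)$ is a connected undirected graph with $n\ge2$ vertices and edge weights $A_e>0$, and $p\in(1,2]$. The graph is *unweighted* if all weights are $1$. Orient each edge arbitrarily, and for $u\in\mathbb R^V$ and $e=(i,j)$ write $du_e=u_j-u_i$. The *power* of $u$ is the $p$-th power of its Laplacian $p$-seminorm,
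$$P(u)=\|u\|_{\mathcal G,p}^p=\sum_{e\in E}A_e|du_e|^p .$$
For $u\in\{-1,1\}^V$ the *cut size* $\Phi(u)$ is the total weight of the edges whose ends disagree, so $P(u)=2^p\Phi(u)$. We write $\partial U$ for the total weight of the edges leaving $U\subseteq V$, and $\lambda(i,j)$ for the least size of a cut separating $i$ from $j$.

The *$p$-conductance* between a vertex $v$ and a set $S\not\ni v$ is
$$C_p(v,S)=\min\{P(\eta):\eta_v=1,\ \eta=0\text{ on }S\}.$$
It is nondecreasing in $S$, and $C_p(v,\emptyset)=0$. The *$p$-resistance* of [9] is $r_p(i,j)=1/C_p(i,\{j\})$, with $r_p(i,i)=0$. The ordinary effective resistance is $r_2$. For $X\subseteq V$, the covering number $\mathcal N(X,\rho,r_p)$ is the least number of sets of $r_p$-diameter at most $\rho$ whose union contains $X$.

A set of vertices in an unweighted graph is *$(k,\Delta)$-connected* if any two of its members are joined in $\mathcal G$ by $k$ edge-disjoint paths of length at most $\Delta$. A *spider* is a tree made of paths, its *legs*, which share one endpoint, its *centre*.

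### 2.1 Previous work

Interpolation with $p=2$ is the harmonic method of Zhu, Ghahramani and Lafferty [17], and $p=1$ corresponds to the mincut method of Blum and Chawla [1]. Building on the graph perceptron [12], Herbster [8] obtained the online bound $\mathcal N(X,\rho,r_2)+4\rho\Phi+1$, where $X$ is the set of queried vertices. The main result of Herbster and Lever [9, Corollary 3] is that the set $\mathcal M$ of mistaken trials of minimum $p$-seminorm interpolation satisfies
$$|\mathcal M|\le\mathcal N(X,\rho,r_p)+\frac{\big(\rho\|u\|_{\mathcal G,p}^p\big)^{2/p}}{p-1}\tag{1}$$
for every $\rho>0$ and every consistent $u$. On a $(k,\Delta)$-connected graph, tuning $p$ gives $\mathcal O(1+(\Phi/k)^2\log\Delta)$. We know of no later improvement of (1) for $p<2$.

Bounds linear in the cut have been obtained mainly through trees. On unweighted graphs, embedding in a path gives $\mathcal O(1+\Phi\log n)$ [10]. Cesa-Bianchi, Gentile and Vitale [2] gave an optimal algorithm for unweighted trees, which makes $\mathcal O(1+\Phi\log D)$ mistakes. With Zappella [3] they used a random spanning tree to obtain $\mathcal O(1+\Phi_R\log n)$ expected mistakes on unweighted graphs, and on weighted graphs under further conditions. Here
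$$\Phi_R=\sum_{e=(i,j)\text{ cut}}A_e\,r_2(i,j).$$
Herbster, Pasteris and Ghosh [11] gave an algorithm based on the zero-temperature Ising model, which is optimal on trees and has per-cluster bounds on general graphs.

On a $k$-edge-connected graph there are $n^{\mathcal O(\Phi/k)}$ cuts of size at most $\Phi$ [13], so the Halving algorithm makes $\mathcal O(1+(\Phi/k)\log n)$ mistakes. The low-diameter tree packings of Chuzhoy, Parter and Tan [4] do not remove this dependence on $n$, because their congestion is $\mathcal O(\log n)$. To our knowledge, no bound of order $(\Phi/k)\log\Delta$ has been published for any algorithm.

For the real line, Kimber and Long [15] analysed online linear interpolation by tracking the energy of the interpolant. Geneson and Zhou [6] showed that the optimal total squared error for functions with $\int_0^1|f'|^p\le1$ is $\Theta(1/(p-1))$. Inequality (4) below is an analogue of their upper bound for arbitrary graphs.

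## 3 Minimum p-seminorm interpolation

Figure 1 recalls the algorithm of [9]. We count a predicted value of zero as a mistake. A labelling $u$ is *consistent* if $u_{i_t}=y_t$ on every trial. A repeated query is answered correctly and changes nothing, so we assume that the queries are distinct. Put $S_t=\{i_1,\dots,i_{t-1}\}$ and $X=\{i_1,\dots,i_\ell\}$.

> **Parameters:** a graph $\mathcal G$ and $p\in(1,2]$. Set $w_1=0$.
>
> **For** $t=1,\dots,\ell$:
> 1. On query $i_t$, output the sign of $w_t(i_t)$.
> 2. Observe $y_t$. The trial belongs to $\mathcal M$ if $y_tw_t(i_t)\le0$.
> 3. Let $w_{t+1}$ minimise $P(u)$ subject to $u_{i_1}=y_1,\dots,u_{i_t}=y_t$.

*Figure 1: Minimum $p$-seminorm interpolation on a graph.*

Our basic estimate charges each mistake the conductance between the queried vertex and the vertices already labelled.

**Theorem 1** *There are constants $\kappa_p$, given explicitly in (9), with*
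$$\kappa_p\ge(2\ln2-1)(p-1)>\frac{p-1}{2.6},\qquad\kappa_2=1,\qquad\lim_{p\to1}\frac{\kappa_p}{2^{p-1}-1}=1,\tag{2}$$
*such that, for every graph, every trial sequence with labels in $\{-1,1\}$ and every consistent $u\in\mathbb R^V$,*
$$\sum_{t\in\mathcal M}C_p(i_t,S_t)\le\frac{\|u\|_{\mathcal G,p}^p}{\kappa_p}.\tag{3}$$
*For labels anywhere in $[-1,1]$ and every consistent $u$,*
$$\sum_{t=1}^\ell C_p(i_t,S_t)\,\big(y_t-w_t(i_t)\big)^2\le\frac{4\|u\|_{\mathcal G,p}^p}{p-1}.\tag{4}$$

The proof is in Appendix A. Theorem 10 shows that no deterministic algorithm satisfies (3) with a constant larger than $2^{p-1}-1$.

## 4 The mistake bound on a graph

Combining Theorem 1 with the covering argument of [8, 9] gives our main result.

**Corollary 2** *For every $\rho>0$ and every consistent $u\in\mathbb R^V$,*
$$|\mathcal M|\le\mathcal N(X,\rho,r_p)+\frac{\rho\|u\|_{\mathcal G,p}^p}{\kappa_p}\le\mathcal N(X,\rho,r_p)+\frac{2.6\,\rho\|u\|_{\mathcal G,p}^p}{p-1}.\tag{5}$$

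**Proof:** Fix a smallest cover and assign each queried vertex to one set containing it. At most $\mathcal N(X,\rho,r_p)$ trials are the first assigned to their set. On any other trial some $j\in S_t$ has $r_p(i_t,j)\le\rho$, so $C_p(i_t,S_t)\ge1/\rho$. Now apply (3). ■

The first inequality in (5) coincides with (1) at $p=2$. For $p<2$ it lowers the exponent of $\rho\|u\|_{\mathcal G,p}^p$ from $2/p$ to $1$. When that quantity is small, (1) can be the smaller bound, but both hold for the same algorithm.

The bound can also be localised. The idea of deriving per-cluster bounds from monotonicity in the labels is from [11].

**Theorem 3** *Suppose that all labels revealed in a set $U\subsetneq V$ are equal. For every $\rho>0$, the number of mistakes on vertices of $U$ is at most*
$$\mathcal N(X\cap U,\rho,r_p)+2^p\rho\,\partial U/\kappa_p .$$

Thus a cluster is charged only for its own boundary, whatever the labels elsewhere. The proof is in Section A.4.

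### 4.1 Facts about p-resistive networks

#### 4.1.1 The comparison principle

Let $\phi(x)=|x|^{p-1}\operatorname{sgn}x$, and let $T\subseteq V$ be nonempty. Call $w$ *harmonic off $T$* if it minimises $P$ among the labellings that agree with it on $T$. Since $\mathcal G$ is connected, $P$ is coercive and strictly convex on that affine set, so any values on $T$ have a unique harmonic extension. Harmonicity is equivalent to Kirchhoff's law:
$$\sum_eA_e\,\phi(dw_e)\,df_e=0\qquad\text{for all }f\text{ vanishing on }T.\tag{6}$$
The next lemma is standard.

**Lemma 4** *If $w$ and $w'$ are harmonic off $T$ and $w\le w'$ on $T$, then $w\le w'$ everywhere. In particular, if $|w|\le1$ on $T$ then $|w|\le1$ everywhere.*

**Proof:** The function $f=\max(w-w',0)$ vanishes on $T$. By (6),
$$\sum_eA_e\big(\phi(dw_e)-\phi(dw'_e)\big)df_e=0.$$
If $df_e\ne0$, then $dw_e-dw'_e$ is nonzero with the same sign as $df_e$, and the corresponding term is positive. Hence $f$ is constant, and so it is zero. For the last claim, compare $w$ with the constants $\pm1$. ■

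#### 4.1.2 Estimates of the p-resistance

Parts (a) and (b) below appear in [9].

**Lemma 5** *Let $i\ne j$.*

*(a) If $1<q\le p$ then $r_q(i,j)\le r_p(i,j)$.*

*(b) If $\mathcal G$ is unweighted and $\{i,j\}$ is $(k,\Delta)$-connected, then $r_p(i,j)\le\Delta^{p-1}/k$.*

*(c) $1/\lambda(i,j)\le r_p(i,j)\le n^{p-1}/\lambda(i,j)$.*

**Proof:** Truncation does not increase power, so consider $\eta\in[0,1]^V$ with $\eta_i=1$ and $\eta_j=0$. Part (a) holds because $|d\eta_e|^q\ge|d\eta_e|^p$. For (b), each of the $k$ paths contributes at least $\Delta^{1-p}$ to $P(\eta)$, by convexity.

The lower bound in (c) follows by taking $\eta$ to be the indicator of one side of a minimum cut. For the upper bound, let $0=a_0<\dots<a_m=1$ be the values of $\eta$. Each gap between consecutive values defines a cut separating $i$ from $j$. Since $x^p$ is superadditive on $[0,\infty)$,
$$P(\eta)\ge\lambda(i,j)\sum_{l=1}^m(a_l-a_{l-1})^p\ge\lambda(i,j)\,n^{1-p}.\qquad■$$

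### 4.2 Analysing the mistake bound

In this section $\Phi$ is the cut size of a consistent labelling in $\{-1,1\}^V$.

#### 4.2.1 A fixed choice of p

Harmonic interpolation can make $\Omega(\sqrt{\Phi n})$ mistakes [10]. Corollary 2 determines the worst-case order for every fixed $p$. The lower bound adapts the construction in [10].

**Corollary 6** *Let $\Phi$ be an integer with $1\le\Phi\le n/4$. Over unweighted $n$-vertex graphs and labellings of cut size $\Phi$, the largest number of mistakes made by minimum $p$-seminorm interpolation lies between*
$$\tfrac18\,\Phi^{1/p}n^{1-1/p}\qquad\text{and}\qquad1+\tfrac{13}{p-1}\,\Phi^{1/p}n^{1-1/p}.$$

**Proof:** Put $a=(n/\Phi)^{1/p}$. A depth-first tour of a spanning tree makes $2n-1$ vertex visits. Splitting it into blocks of $\lceil a\rceil$ visits covers $V$ by at most $1+2n/a$ sets of diameter at most $a$. The upper bound follows from (5) with $\rho=a^{p-1}$.

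For the lower bound put
$$m=\lfloor(n-1)/\Phi\rfloor-1\ge n/(2\Phi),\qquad b=\lfloor m^{1/p}\rfloor,\qquad L=\lfloor b^{p-1}\rfloor .$$
Then $Lb\le m$ and $L\ge\frac18(n/\Phi)^{1-1/p}$. Join a root to the centres of $\Phi$ spiders, each with $L$ legs of length $b$, and attach any spare vertices to the root. Label the spiders $+1$ and all other vertices $-1$.

Query the root and then the tips of the legs. Suppose that $j<L$ tips of a spider have been revealed. The interpolant on its centre and its unqueried legs equals the minimiser $x\in[-1,1]$ of
$$(1+x)^p+jb^{1-p}(1-x)^p.$$
Since $jb^{1-p}<1$, this minimiser is negative. So all $\Phi L$ tips are mispredicted. ■

For $\Phi=1$, the same covers in (1) give the exponent $(2p-2)/(3p-2)$. At $p=3/2$ that is $n^{2/5}$, whereas the true order is $n^{1/3}$.

#### 4.2.2 A logarithmic tuning

**Corollary 7** *Let $\mathcal G$ be unweighted, let $\Delta\ge2$, and take $p=1+1/\ln(2\Delta)$. For all $N$ and $k$ such that $X$ is covered by $N$ sets which are $(k,\Delta)$-connected,*
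$$|\mathcal M|\le N+15\,\frac{\Phi}{k}\,\ln(2\Delta).$$

**Proof:** Apply (5) with $\rho=\Delta^{p-1}/k$. We have $2^p\Delta^{p-1}=2(2\Delta)^{p-1}=2\mathrm e$ and $2.6\cdot2\mathrm e<15$. ■

The learner needs to know neither $k$, $\Phi$ nor the cover.

**Trees.** On a tree of diameter $D\ge2$ we obtain $|\mathcal M|\le1+15\Phi\ln(2D)$. For $D>\mathrm e^2$, the tuning $p=1+1/(\ln D-1)$ used for trees in [9] (with their $\widehat\Phi=1$) also gives $\mathcal O(1+\Phi\log D)$ in (5), because then $D^{p-1}\le\mathrm e^2$. The algorithm is unchanged, so all the connectivity guarantees of [9, Corollary 10] remain valid. This answers the question posed in [9, Section 5].

**Thickened trees.** Consider the Cartesian product of a tree of diameter $D\ge1$ with a $k$-clique. When the tree is a path, this is the cylinder of [9]. The product is $(k,D+2)$-connected. Indeed, vertices in different cliques are joined by one path through each of the $k$ copies of the tree. Vertices in the same clique are joined by $k-1$ paths inside it and by one path of length three through a neighbouring clique.

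A labelling of cut size $jk$ therefore costs at most $1+15j\ln(2D+4)$ mistakes. For a complete binary tree of depth $j$ this is $\mathcal O(j\log j)$. The earlier bounds $(\Phi/k)^2\log\Delta$, $(\Phi/k)\Delta$ and $(\Phi/k)\log n$ are all of order at least $j^2$.

Reweighting the edges yields a deterministic bound, on every weighted graph, that is at most of the order $\Phi_R\log n$ obtained in [3].

**Corollary 8** *Give each edge $e=(i,j)$ the weight $A_e/\lambda(i,j)$ and interpolate with $p=1+1/\ln(2n)$. Then*
$$|\mathcal M|\le1+15\ln(2n)\sum_{e=(i,j)\ \mathrm{cut}}\frac{A_e}{\lambda(i,j)}\le1+15\,\Phi_R\ln(2n).$$

**Proof:** An edge $(i,j)$ in a cut of original size $c$ has $\lambda(i,j)\le c$. So every nontrivial cut has new size at least $1$. By Lemma 5(c), the new graph has $p$-resistance diameter at most $n^{p-1}$, and we apply (5) as in Corollary 7. The second inequality uses $1/\lambda\le r_2$ in the original graph. ■

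#### 4.2.3 Dispensing with the tuning

**Corollary 9** *There is a deterministic algorithm, given only $\mathcal G$, for which*
$$|\mathcal M|\le\inf_{p\in(1,2],\ \rho>0}\Big\{5\,\mathcal N(X,\rho,r_p)+\frac{110\,\rho\Phi}{p-1}\Big\}.$$
*On each trial it computes one mincut and $\mathcal O(1+\log\log n)$ interpolants.*

**Proof:** Let $J=\lceil\log_2\log_2n\rceil$. Run Weighted Majority [16], halving the weight of every expert that errs. For $0\le j\le J$, expert $j$ interpolates with $p_j=1+2^{-j}$ and has initial weight $2^{-j-2}$. One further expert, of weight $1/2$, predicts with a consistent binary labelling of least cut size. Each mistake of the master multiplies the total weight by at most $3/4$. So if an expert of initial weight $\alpha$ makes $m$ mistakes, the master makes at most $2.41(m+\log_2(1/\alpha))$.

Fix $p$ and $\rho$, and let $N=\mathcal N(X,\rho,r_p)$. Suppose first that $\rho\Phi<1$. By Lemma 5(c), every labelling of cut size at most $\Phi$ is constant on each cover set. The mincut expert then errs at most $N$ times, and the master at most $2.41(N+1)\le5N$ times.

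Now suppose that $\rho\Phi\ge1$. Let $j$ be the least index with $p_j\le p$, or $j=J$ if there is none. Then $2^j\le2/(p-1)$. Also $r_{p_j}\le2r_p$, by Lemma 5(a) in the first case, and by Lemma 5(c) and $n^{2^{-J}}\le2$ in the second. By (5), expert $j$ makes at most $N+20.8\cdot2^j\rho\Phi$ mistakes. Since $j+2\le2\cdot2^j\rho\Phi$, the master makes at most $2.41\big(N+45.6\,\rho\Phi/(p-1)\big)$. ■

### 4.3 Lower bounds

**Theorem 10** *Fix any deterministic prediction algorithm.*

*(a) For all $p\in(1,2]$, integers $N\ge1$ and positive $\rho,\Phi$ with $\rho\Phi\ge8$, there is a weighted tree with $\mathcal N(V,\rho,r_p)\le N$ on which a labelling of cut size at most $\Phi$ forces at least $N+\rho\Phi/(32(p-1))$ mistakes.*

*(b) For all integers $k,L,d\ge1$, with $\Delta=2^{d+1}+2$ and $\Phi=kL$, there is a $(k,\Delta)$-connected unweighted graph on which a labelling of cut size $\Phi$ forces $Ld=\Omega((\Phi/k)\log\Delta)$ mistakes.*

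*(c) If the algorithm satisfies (3) on all graphs with a constant $\kappa$ in place of $\kappa_p$, then $\kappa\le2^{p-1}-1$.*

*Parts (a) and (b) hold in expectation for randomised algorithms, with half as many mistakes.*

**Proof:** We use the usual bisection adversary. Take a path of $2^d$ edges whose ends are to have opposite labels, and query its midpoint. Whichever label is returned, one half has oppositely labelled ends, and we recurse on that half. This produces $d$ queries for which every sequence of answers is consistent with exactly one cut edge. The adversary contradicts a deterministic learner on each of them, and tosses fair coins against a randomised one.

(a) Let $d=\lfloor1/(p-1)\rfloor$ and $L=\lfloor\rho\Phi/8\rfloor$. Take a spider with $L$ legs of $2^d$ edges, all of weight $4/\rho$. Its $r_p$-diameter is at most $2^{(d+1)(p-1)}\rho/4\le\rho$. Attach $N-1$ further leaves to the centre by edges of weight $\Phi/(2N)$. Query the centre and these leaves, whose labels are unconstrained, and then bisect each leg. The cut size is at most $4L/\rho+\Phi/2\le\Phi$. The number of queries is $N+Ld\ge N+\rho\Phi/(32(p-1))$.

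(b) Take the product of a $k$-clique with the unweighted spider having $L$ legs of $2^d$ edges. It is $(k,\Delta)$-connected by Section 4.2.2. Keep labels constant on cliques and bisect each leg.

(c) On an unweighted path of $2^d$ edges, reveal opposite labels at the ends and bisect. The midpoint of an interval of $2^{j+1}$ edges has conductance $2\cdot2^{-j(p-1)}$ to the labelled vertices. As $d\to\infty$ the sum of these conductances tends to $2^p/(2^{p-1}-1)$, while the final labelling has power $2^p$. ■

## 5 Discussion

We have shown that minimum $p$-seminorm interpolation attains the best possible mistake bound in terms of cut size and $p$-resistive covers, up to an absolute constant, whenever $\rho\Phi\ge8$. This optimality is in the worst case over graphs with the given parameters. We do not claim it for each individual graph.

The graph structure is essential. Herbster and Lever also prove (1) for seminorms $\|\Psi u\|_p$ with an arbitrary linear map $\Psi$. One such norm is $(\mathbb E|\sigma^\top u|^p)^{1/p}$, where $\sigma$ is uniform on $\{-1,1\}^n$. It lies between $\|u\|_\infty$ and $\|u\|_2$. So all its $p$-resistances are at most $2^p$, and every binary labelling has power at most $n^{p/2}$. Since $n$ mistakes can be forced, no bound of the form (5) holds for general $\Psi$ when $p<2$.

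Exact minimisation is not needed. Suppose the learner uses a vector in $[-1,1]^V$ that matches the revealed labels and has power within $(p-1)\min_eA_e/(16n)$ of the minimum. For nonempty $S$ we have $C_p(v,S)\ge\min_eA_e/n$, so by (7) this vector is within $1/2$ of $w_t$ at every vertex. A mistake after the first trial then implies $|y_t-w_t(i_t)|\ge1/2$. Hence (4) gives the final bound in (5) with $16$ in place of $2.6$. Convex programming reaches this accuracy in polynomial time.

One question remains open. For $1<p<2$ the best constant in (3) lies between $\kappa_p$ and $2^{p-1}-1$. These differ by a factor of less than $2.6$, but we have not determined the exact value.

## A Mistake bound analysis (Theorems 1 and 3)

Fix a nonempty set $S\subset V$, labels $y:S\to[-1,1]$ and a vertex $v\notin S$. Write $C=C_p(v,S)$ and $\epsilon=p-1$. For $s\in\mathbb R$ let $w^s$ be harmonic off $S\cup\{v\}$, with values $y$ on $S$ and $s$ at $v$. Put $g(s)=P(w^s)$. Let $s_0\in[-1,1]$ be the value at $v$ of the harmonic extension of $y$ alone. Both theorems rest on the following estimate for a single trial.

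**Lemma 11** *For every $s\in[-1,1]$,*
$$g(s)-g(s_0)\ge\tfrac{\epsilon}{4}\,C\,(s-s_0)^2.\tag{7}$$
*If $s_0\le0$, then*
$$g(1)-g(s_0)\ge\kappa_p\,C.\tag{8}$$

To define $\kappa_p$, let
$$\chi(x)=2\sin^2\frac{\pi x}2,\qquad\gamma=\frac{2-p}p,\qquad Z=\int_0^1\chi(x)^\gamma dx,\qquad\beta=Z^p,$$
and let $\omega(s)=(1-s)^{3/2}(1+s)^{-1/2}$. Then
$$\kappa_p=\beta\cdot\max\Big\{2^p-1-p,\ \ p\epsilon\int_0^1\omega(s)^\epsilon\operatorname{artanh}s\,ds\Big\}.\tag{9}$$

Section A.1 bounds the curvature of $g$ from below by an energy in a linear network. Section A.2 compares that energy with $C$. We integrate in A.3 and sum over trials in A.4.

### A.1 Linearising the network

Let $I(s)=\sum_eA_e\phi(dw^s_e)\,d(\mathbf 1_v)_e$ be the current entering the network at $v$. Applying (6) to $f-f_v\mathbf 1_v$ gives
$$\sum_eA_e\,\phi(dw^s_e)\,df_e=I(s)f_v\qquad\text{for all }f\text{ vanishing on }S.\tag{10}$$
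Take $f=w^{s'}-w^s$ and use the convexity of $P$. This gives $g(s')\ge g(s)+pI(s)(s'-s)$ for all $s,s'$. Hence $g$ is convex, $I$ is nondecreasing, and
$$g(s)-g(s_0)=p\int_{s_0}^sI(x)\,dx .\tag{11}$$
Also $I(s_0)=0$, because $w^{s_0}$ is harmonic off $S$. Being monotone, $I$ has a finite derivative almost everywhere.

Until the end of Section A.2, fix $s\in(-1,1)$ at which $I'(s)$ exists and is finite, and write $w=w^s$. By Lemma 4, $|w|\le1$. Put
$$E_*=\{e:dw_e\ne0\},\qquad c_e=A_e|dw_e|^{p-2}\quad(e\in E_*).$$
When $p=2$ we instead take $E_*=E$, and read $0^0$ as $1$.

**Lemma 12** *There is $h\in[0,1]^V$ with $h=0$ on $S$, $h_v=1$ and $dh_e=0$ for $e\notin E_*$, such that*
$$I'(s)\ge\epsilon K,\qquad\text{where }K=\sum_{e\in E_*}c_e(dh_e)^2 .$$

**Proof:** For $\delta>0$ let $h^\delta=(w^{s+\delta}-w)/\delta$. It vanishes on $S$ and equals $1$ at $v$. Comparing $w^{s+\delta}$ with $w$ and with $w+\delta$ by Lemma 4 shows that $h^\delta\in[0,1]^V$. So $h^\delta$ converges to some $h$ along a sequence $\delta\to0$. By (10),
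$$\frac{I(s+\delta)-I(s)}\delta=\sum_eA_e\,\frac{\phi(dw_e+\delta\,dh^\delta_e)-\phi(dw_e)}{\delta}\,dh_e^\delta .$$
All terms are nonnegative. The term of an edge $e\in E_*$ tends to $\epsilon c_e(dh_e)^2$. For $e\notin E_*$ we have $p<2$, and the term equals $A_e\delta^{p-2}|dh^\delta_e|^p$. It stays bounded because the left side converges, so $dh_e=0$. ■

### A.2 A Hardy inequality

To have the chain rule available we use the standard device of regarding edges as intervals (see [7] for a recent use with the $p$-Laplacian). Identify each $e\in E_*$ with $[0,1]$, following its orientation, and extend $w$ and $h$ linearly along it. A dot denotes differentiation along an edge, and an integral without limits denotes $\sum_{e\in E_*}\int_0^1$. Thus $K=\int c\,\dot h^2$.

On an edge $e\in E_*$, the product $c\dot w$ is the constant $A_e\phi(dw_e)$. The remaining edges contribute nothing to (10). So for every $C^1$ function $F$ on $[0,1]\times[-1,1]$ with $F(0,\cdot)=0$,
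$$\int c\,\dot w\,\big(F(h,w)\big)^{\boldsymbol\cdot}=I(s)\,F(1,s).\tag{12}$$

We will make two different changes of variable, and treat them together. Let $\zeta:[-1,1]\to[-1,1]$ be smooth, with $\zeta'>0$ and $\zeta(s)=0$. Let $\mu:[-1,1]\to(0,\infty)$ be smooth, with $\mu(s)=1$. Define
$$z=\zeta(w),\qquad b=h\,\mu(w),\qquad\tilde c=\frac{c}{\zeta'(w)},\qquad B=\int\tilde c\,\dot b^2 .$$
Then $\tilde c\,\dot z=c\,\dot w$, and $b$ vanishes on $S$ and equals $1$ at $v$.

The next lemma is an instance of the classical derivation of Hardy inequalities from positive supersolutions; see [5, 14]. The supersolution here is $\cos(az)$.

**Lemma 13**
$$\int\tilde c\,\sin^2\!\big(\tfrac{\pi b}2\big)\,\dot z^2\le\int\tilde c\,\cos^2\!\big(\tfrac{\pi b}2\big)\,\dot b^2 .$$

**Proof:** Let $0<a<\pi/2$, $\xi=\sin(\pi b/2)$ and $\tau=\tan(az)$. The function $\tau$ is smooth because $|z|\le1$. The product $\xi^2\tau$ is a smooth function of $(h,w)$ which vanishes when $h=0$ and at $(1,s)$. By (12),
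$$0=\int\tilde c\,\dot z\,(\xi^2\tau)^{\boldsymbol\cdot}=\int\tilde c\,\big(2\xi\dot\xi\tau\dot z+a\xi^2(1+\tau^2)\dot z^2\big).$$
Expanding a square and subtracting $a$ times this identity gives
$$0\le\int\tilde c\,(\dot\xi+a\xi\tau\dot z)^2=\int\tilde c\,\dot\xi^2-a^2\int\tilde c\,\xi^2\dot z^2 .$$
Let $a\to\pi/2$ and substitute $\dot\xi=\frac\pi2\cos(\pi b/2)\,\dot b$. ■

We now convert $b$ into a test function for the $p$-conductance of the original graph.

**Lemma 14** $\ \beta C\le(\max\zeta')^{\epsilon}\,B$.

**Proof:** By $2|\dot z\dot b|\le\dot z^2+\dot b^2$ and Lemma 13,
$$\int\tilde c\,\chi(b)\,|\dot z\dot b|\le\int\tilde c\,\sin^2\!\big(\tfrac{\pi b}2\big)(\dot z^2+\dot b^2)\le B.\tag{13}$$
Define $\eta=Z^{-1}\int_0^b\chi(x)^\gamma dx$, both at vertices and along edges. It vanishes on $S$ and equals $1$ at $v$. It takes equal values at the two ends of any edge outside $E_*$, since $h$ and $w$ do. Jensen's inequality on each edge of $E_*$ therefore gives
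$$\beta C\le\beta P(\eta)\le\beta\int A\,|\dot\eta|^p=\int A\,\chi(b)^{2-p}\,|\dot b|^p .$$
On $E_*$ we have $A=c|\dot w|^{2-p}=\zeta'(w)^{\epsilon}\,\tilde c\,|\dot z|^{2-p}$. So the last integral is at most
$$(\max\zeta')^\epsilon\int\tilde c\,\big(\chi(b)|\dot z\dot b|\big)^{2-p}\big(\dot b^2\big)^{p-1}.$$
By Hölder's inequality and (13), this is at most $(\max\zeta')^\epsilon B^{2-p}B^{p-1}$. ■

**Corollary 15** *For almost every $s\in(-1,1)$,*
$$I'(s)\ge\epsilon\beta C\,(1+|s|)^{p-2}.\tag{14}$$
*For almost every $s\in(0,1)$,*
$$(1-s^2)I'(s)+\epsilon sI(s)\ge\epsilon\beta C\Big(\frac{1-s}{1+s}\Big)^{\epsilon}.\tag{15}$$

**Proof:** First take $\zeta(x)=(x-s)/(1+|s|)$ and $\mu=1$. Then $B=(1+|s|)K$, and Lemma 14 gives $\beta C\le(1+|s|)^{2-p}K$. With Lemma 12 this proves (14).

Next let $s>0$ and take
$$\zeta(x)=\frac{x-s}{1-sx},\qquad\mu(x)=\frac{1-s^2}{1-sx}.$$
The map $\zeta$ fixes $\pm1$, and
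$$0<\zeta'(x)=\frac{1-s^2}{(1-sx)^2}\le\frac{1+s}{1-s}.$$
Write $m=1-sw$. Then
$$B=(1-s^2)\int c\,\Big(\dot h-\frac{h\dot m}m\Big)^2=(1-s^2)\int c\,\Big(\dot h^2-\dot m\,\big(h^2/m\big)^{\boldsymbol\cdot}\Big)=(1-s^2)K+sI(s).$$
The last step uses $\dot m=-s\dot w$ and (12) with $F(h,w)=h^2/(1-sw)$. Lemmas 12 and 14 now give (15). ■

Inequality (14) alone yields all our bounds with the constant $2.6$. Inequality (15) supplies the sharp constant as $p\to1$.

### A.3 Proof of Lemma 11 and of (2)

The function $\chi$ is a probability density on $[0,1]$, with $\int_0^1\chi^2=3/2$. Since $x\mapsto x^{\gamma-1}$ is convex, Jensen's inequality gives
$$Z=\int_0^1\chi\cdot\chi^{\gamma-1}\ge(3/2)^{\gamma-1}.$$
As $p(1-\gamma)=2\epsilon$, it follows that
$$\beta\ge(4/9)^\epsilon.\tag{16}$$
Below we use the fact that the increment of a nondecreasing function is at least the integral of its derivative.

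*Proof of (7).* By (14) and $I(s_0)=0$, we have $|I(x)|\ge\epsilon\beta2^{p-2}C|x-s_0|$ on $[-1,1]$, and $I(x)$ has the sign of $x-s_0$. So (11) gives
$$g(s)-g(s_0)\ge p\beta2^{p-3}\,\epsilon C(s-s_0)^2.$$
By (16) and $1+\epsilon\ge2^\epsilon$, we have $p\beta2^{p-3}\ge\frac14(1+\epsilon)(8/9)^\epsilon\ge\frac14$.

*Proof of (8).* Since $s_0\le0$ and $I\ge0$ on $[s_0,1]$, equation (11) gives
$$g(1)-g(s_0)\ge p\int_0^1I(s)\,ds.$$
Integrating (14) from $0$ gives $I(s)\ge\beta C((1+s)^\epsilon-1)$. Hence $p\int_0^1I\ge\beta C(2^p-1-p)$, which is the first term of (9).

For the second term, put $H(x)=I(x)(1-x^2)^{-\epsilon/2}$. On $[0,1)$ it is a product of nonnegative nondecreasing functions, so it is nonnegative and nondecreasing. Fix $s\in(0,1)$. By (15), for almost every $x\in(0,s)$,
$$H'(x)=\frac{(1-x^2)I'(x)+\epsilon xI(x)}{(1-x^2)^{1+\epsilon/2}}\ge\frac{\epsilon\beta C}{1-x^2}\Big(\frac{1-s}{1+s}\Big)^\epsilon .$$
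Integrating over $(0,s)$ gives $I(s)\ge\epsilon\beta C\,\omega(s)^\epsilon\operatorname{artanh}s$. A further integration gives the second term of (9). ■

*Proof of (2).* Expanding $2^p=2\mathrm e^{\epsilon\ln2}$ in powers of $\epsilon$,
$$\frac{2^p-1-p}\epsilon\ge(2\ln2-1)+\epsilon\ln^22+\frac{\epsilon^2\ln^32}3\ge(2\ln2-1)\Big(1+\frac\epsilon2\Big)^2\ge(2\ln2-1)\Big(\frac94\Big)^\epsilon .$$
The middle step compares coefficients, using $2\ln2-1<0.39$, $\ln^22>0.48$ and $\frac13\ln^32>0.11$. The last step uses $(3/2)^\epsilon\le1+\epsilon/2$. With (16) we obtain $\kappa_p\ge(2\ln2-1)\epsilon$.

At $p=2$ we have $\beta=1$, and the first term in (9) equals $1$. The second is at most $2\int_0^1(1-s)\operatorname{artanh}s\,ds=2\ln2-1$. So $\kappa_2=1$.

As $p\to1$ we have $\beta\to1$ and $(2^p-1-p)/\epsilon\to2\ln2-1$. By dominated convergence, the integral in (9) tends to $\int_0^1\operatorname{artanh}s\,ds=\ln2$. Hence $\kappa_p/\epsilon\to\ln2$, which is also the limit of $(2^\epsilon-1)/\epsilon$. ■

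### A.4 Proofs of Theorems 1 and 3

**Proof of Theorem 1.** The first trial contributes nothing to (3) or (4), since $S_1=\emptyset$. For $t\ge2$ apply Lemma 11 with $S=S_t$ and $v=i_t$. Then
$$s_0=w_t(i_t),\qquad g(s_0)=P(w_t),\qquad g(y_t)=P(w_{t+1}).$$
The increments $P(w_{t+1})-P(w_t)$ are nonnegative, and their sum is $P(w_{\ell+1})\le P(u)$. Summing (7) over the trials gives (4).

On a mistaken trial with $y_t=1$ we have $s_0\le0$, so by (8) the increment is at least $\kappa_pC_p(i_t,S_t)$. The case $y_t=-1$ follows by negating all labels. Summing over $\mathcal M$ gives (3). ■

**Proof of Theorem 3.** By symmetry, suppose that the labels revealed in $U$ are $+1$. Let $T_t=S_t\cup(V\setminus U)$. Let $\tilde w_t$ be harmonic off $T_t$, equal to $+1$ on $S_t\cap U$ and to $-1$ on $V\setminus U$.

The algorithm's vector $w_t$ is also harmonic off $T_t$, and $\tilde w_t\le w_t$ on $T_t$. By Lemma 4, $\tilde w_t\le w_t$ everywhere. So a mistake at $i_t\in U$ implies $\tilde w_t(i_t)\le0$, and (8) gives
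$$P(\tilde w_{t+1})-P(\tilde w_t)\ge\kappa_pC_p(i_t,T_t)\ge\kappa_pC_p(i_t,S_t).$$
The sequence $P(\tilde w_t)$ is nondecreasing. It is bounded by the power of the labelling that is $+1$ on $U$ and $-1$ elsewhere, which is $2^p\partial U$. Therefore
$$\sum_{t\in\mathcal M,\ i_t\in U}C_p(i_t,S_t)\le\frac{2^p\,\partial U}{\kappa_p}.$$
The covering argument of Corollary 2, applied to $X\cap U$, completes the proof. ■
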